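# A Short Martingale Proof of the Uniform Consistency of the Error Density Estimator in Censored Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with right-censored responses, the error density can be estimated by smoothing the Kaplan–Meier estimator of the residuals. Zhou, Shi and Zhao proved that this estimator converges in probability, uniformly on compact intervals below the upper endpoint of the error distribution. They assume independent censoring that does not cut off the error distribution, bounded continuous error and censoring densities, and a kernel that is supported and Lipschitz on $[-1,1]$. Their bandwidth tends to zero more slowly than both $n^{-1/2}$ and the uniform error of the regression estimator. We give a short proof of their theorem whose only probabilistic tools are Doob's maximal inequality and the weak law of large numbers. The proof also removes every smoothness assumption on the censoring distribution.

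**Keywords:** Censored data, regression residuals, kernel estimator, martingale, uniform consistency.

**AMS Subject Classification:** 62N02, 62G07.

## §1. Introduction

Consider the regression model

$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,$$

in which the pairs $(X_i,Y_i)$ are independent and identically distributed (i.i.d.), $X_i\in[0,1]$, and the errors have distribution function $F$ and density $f$. Each response is censored on the right by a variable $C_i$, so the data are $X_i$, $Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$.

Given an estimator $m_n$ of $m$, put $\widehat z_i=(Y_i\wedge C_i)-m_n(X_i)$ and $N_n(t)=\sum_{i=1}^n I(\widehat z_i>t)$. These residuals yield the Kaplan–Meier type estimator

$$\widehat F_n(t)=1-\prod_{i:\ \widehat z_i\le t,\ \delta_i=1}\frac{N_n(\widehat z_i)}{N_n(\widehat z_i)+1},\qquad t\le\max_i\widehat z_i, \tag{1.1}$$

with $\widehat F_n(t)=1$ for larger $t$. Smoothing with a kernel $K$ and a bandwidth $h=h(n)>0$ gives

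$$\widehat f_n(t)=\frac1h\int K\Big(\frac{t-s}{h}\Big)\,\mathrm d\widehat F_n(s). \tag{1.2}$$

For complete data, the consistency of residual-based density estimators was studied by Cheng [1]. Under censoring, Van Keilegom and Akritas [2] studied the Kaplan–Meier estimator of nonparametric residuals, and Van Keilegom and Veraverbeke [3] introduced its smoothed version. Zhou, Shi and Zhao [4, Theorem 3.1] proved the uniform consistency of (1.2) for a general $m_n$, under the conditions recalled in Section 2.

The proof in [4] first obtains rates for two residual empirical distributions, using the law of the iterated logarithm and Massart's inequality. It transfers these rates to $\widehat F_n$ through an auxiliary product-limit estimator and a cumulative hazard estimator. It then compares $\widehat f_n$ with a kernel estimator built from the true censored errors. That comparison has four remainder terms and relies on results of Efron, Mielniczuk and Silverman.

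This paper proves the same theorem by controlling one process, the count of uncensored residuals minus their accumulated true hazard. Up to a small error, this process lies between two time shifts of a single martingale. An exact identity passes the resulting bound to $\widehat F_n$, and integration by parts passes it to $\widehat f_n$.

The individual devices are classical. The martingale is that of Aalen [5] and Gill [6], and Tsiatis [7] used counting processes on the residual scale. Taking the logarithm of the product-limit estimator is familiar from Breslow and Crowley [8]. It is also done in [4], as is bounding residual indicators by shifted ones. Integration by parts against the kernel goes back to Nadaraya [9]. It was applied to censored data by Földes, Rejtő and Winter [10], and combined with martingale bounds by Ramlau-Hansen [11] to estimate intensities. Our contribution is to apply the shift to the compensated process as a whole and to link that process directly to (1.1). The distribution of the censored residuals then never has to be approximated.

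Section 2 gives the assumptions and notation, Section 3 contains the proof, and Section 4 adds three remarks.

## §2. Assumptions and Notation

Write

$$c_i=C_i-m(X_i),\qquad z_i=e_i\wedge c_i,\qquad \Delta_n=\max_{i\le n}|m_n(X_i)-m(X_i)|.$$

Then $\delta_i=I(e_i\le c_i)$ and $|\widehat z_i-z_i|\le\Delta_n$. For a distribution function $S$, let $\overline S=1-S$ and $\tau_S=\inf\{t:S(t)=1\}\le+\infty$. We assume the following.

**(B1)** The $e_i$ are i.i.d. with a bounded continuous density $f$. The $c_i$ are i.i.d. with distribution function $G$, the two sequences are independent, and $\tau_F\le\tau_G$.

**(B2)** $h\to0$, $nh^2\to\infty$ and $\Delta_n=o_p(h)$.

**(B3)** $K$ is a probability density that vanishes outside $[-1,1]$, and $V(K)<\infty$, where $V$ denotes total variation over $\mathbb R$.

These conditions follow from the hypotheses (C1) and (A1)–(A3) of [4]:

- (A1) is (B1) together with a bounded continuous density for $G$.
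- (C1) requires $\sup_x|m_n(x)-m(x)|=O_p(\beta_n)$, where $\beta_n\to0$ and $n\beta_n^2\to\infty$. (A2) requires $h\to0$, $nh^2\to\infty$, $nh/\log n\to\infty$ and $\beta_n/h\to0$. Together they give (B2).
- (A3) makes $K$ a density supported on $[-1,1]$ and Lipschitz there with constant $L$. Hence $V(K)\le K(-1)+K(1)+2L$.

Theorem 3.1 below therefore contains the theorem of [4].

Fix an interval $D=[T_1,T_2]$ and numbers $T,U$ with $T_2<T<U<\tau_F$. Write $\|A\|_a=\sup_{t\le a}|A(t)|$. On $(-\infty,U]$, define the hazard rate and cumulative hazard of the errors by

$$\lambda=f/\overline F,\qquad \Lambda(t)=\int_{-\infty}^t\lambda(s)\,\mathrm ds=-\log\overline F(t).$$

On this half-line $\Lambda$ is Lipschitz with constant $B=\sup f/\overline F(U)$.

Let $q=\frac12\mathsf P(z_1>U)=\frac12\overline F(U)\overline G(U)>0$, and set

$$E_n=\Big\{\Delta_n\le U-T,\ \ \sum_{i=1}^nI(z_i>U)\ge qn\Big\}.$$

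By (B2) and the weak law of large numbers, $\mathsf P(E_n)\to1$. On $E_n$, the inequality $z_i>U$ implies $\widehat z_i>T$, so

$$N_n(s)\ge qn\qquad\text{for all }s\le T. \tag{2.1}$$

We use integration by parts in the following form. Let $A$ be right-continuous and of bounded variation on $(-\infty,T]$, with $A(-\infty)=0$. If $\varphi$ has bounded variation and vanishes on $(T,\infty)$, then

$$\Big|\int\varphi\,\mathrm dA\Big|\le V(\varphi)\,\|A\|_T. \tag{2.2}$$

This holds even when $\varphi$ and $A$ have common jumps. Indeed, the Jordan decomposition reduces it to nonincreasing $\varphi$, for which $\varphi=\int_0^{V(\varphi)}I(\varphi>y)\,\mathrm dy$. Each set $\{\varphi>y\}$ is then a half-line of $\mathrm dA$-measure $A(a)$ or $A(a-)$ for some $a\le T$, and Fubini's theorem gives (2.2).

Finally, Doob's inequality [12, Chapter II, §1] states that a right-continuous martingale $M$ indexed by $(-\infty,U]$ satisfies $\mathsf E\|M\|_U^2\le4\,\mathsf E[M(U)^2]$.

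## §3. Proof of the Uniform Consistency

For $t\le U$, define

$$\widehat M_n(t)=\frac1n\sum_{i=1}^n\big[\delta_iI(\widehat z_i\le t)-\Lambda(\widehat z_i\wedge t)\big],$$

and let $M_n(t)$ be the same average with $z_i$ in place of $\widehat z_i$. The first lemma shows that $\widehat M_n$ is small, and the second that it controls $\widehat F_n-F$.

**Lemma 3.1** *Under (B1), $\|M_n\|_U=O_p(n^{-1/2})$, and on $E_n$*

$$\|\widehat M_n\|_T\le\|M_n\|_U+B\Delta_n .$$

**Proof** Each summand of $M_n(t)$ has mean zero. Indeed, $\mathsf P(c_i\ge s)=\overline G(s)$ for almost every $s$, so

$$\mathsf E[\delta_iI(z_i\le t)]=\int_{-\infty}^t\overline G(s)f(s)\,\mathrm ds=\int_{-\infty}^t\mathsf P(z_i>s)\lambda(s)\,\mathrm ds=\mathsf E\,\Lambda(z_i\wedge t).$$

The increment of the $i$th summand over $(s,t]$ thus has mean zero, and it vanishes outside the event $\{z_i>s\}$. This event is an atom of the $\sigma$-field $\sigma\{I(z_i\le v),\,\delta_iI(z_i\le v):v\le s\}$, so the conditional mean of the increment given that $\sigma$-field is zero too.

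The summands are therefore independent, centered, right-continuous martingales, bounded by $1+\Lambda(U)$. Their average is a martingale for the joint filtration, and Doob's inequality gives

$$\mathsf E\|M_n\|_U^2\le 4(1+\Lambda(U))^2/n .$$

Now work on $E_n$ and let $t\le T$, so that $t+\Delta_n\le U$. From $|\widehat z_i-z_i|\le\Delta_n$ we get

$$I(z_i\le t-\Delta_n)\le I(\widehat z_i\le t)\le I(z_i\le t+\Delta_n),\qquad \big|\Lambda(\widehat z_i\wedge t)-\Lambda\big(z_i\wedge(t\pm\Delta_n)\big)\big|\le B\Delta_n .$$

Averaging over $i$ gives

$$M_n(t-\Delta_n)-B\Delta_n\le\widehat M_n(t)\le M_n(t+\Delta_n)+B\Delta_n .$$

This proves the second assertion. It holds sample by sample, however $m_n$ depends on the data. □

**Lemma 3.2** *Under (B1), on $E_n$*

$$\|\widehat F_n-F\|_T\le\frac2q\,\|\widehat M_n\|_T+\frac{\Lambda(T)}{qn}.$$

**Proof** For $s\le T$, put $w(s)=n\log(1+1/N_n(s))$. This function is nondecreasing, and $0\le w\le1/q$ by (2.1). Also $T<\max_i\widehat z_i$ by (2.1), so for $t\le T$ formula (1.1) reads

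$$-\log(1-\widehat F_n(t))=\frac1n\sum_{i=1}^n\delta_iI(\widehat z_i\le t)\,w(\widehat z_i).$$

The measure $\mathrm d\widehat M_n$ consists of a mass $\delta_i/n$ at each $\widehat z_i$, minus $n^{-1}N_n(s)\lambda(s)\,\mathrm ds$. Hence

$$-\log(1-\widehat F_n(t))-\Lambda(t)=\int_{(-\infty,t]}w\,\mathrm d\widehat M_n-\int_{-\infty}^t\Big[1-N_n(s)\log\Big(1+\frac1{N_n(s)}\Big)\Big]\lambda(s)\,\mathrm ds. \tag{3.1}$$

The function $wI_{(-\infty,t]}$ has total variation at most $2/q$. By (2.2), the first integral is at most $(2/q)\|\widehat M_n\|_T$ in absolute value.

Since $x-x^2\le\log(1+x)\le x$ for $x\ge0$, the bracket lies between $0$ and $1/N_n(s)$. By (2.1), the second integral lies between $0$ and $\Lambda(T)/(qn)$.

Finally, $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$, so $|\widehat F_n(t)-F(t)|$ is at most the absolute value of the left side of (3.1). □

The theorem now follows from one more use of (2.2).

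**Theorem 3.1** *Assume (B1)–(B3), which hold in particular under (C1) and (A1)–(A3) of [4]. Then, for every interval $D=[T_1,T_2]\subset(-\infty,\tau_F)$,*

$$\sup_{t\in D}|\widehat f_n(t)-f(t)|=o_p(1)\qquad\text{as }n\to\infty .$$

**Proof** Take $n$ so large that $T_2+h\le T$. For $t\in D$,

$$\widehat f_n(t)-f(t)=\frac1h\int K\Big(\frac{t-s}h\Big)\,\mathrm d(\widehat F_n-F)(s)+\int_{-1}^1K(u)\,[f(t-hu)-f(t)]\,\mathrm du .$$

The function $s\mapsto K((t-s)/h)$ vanishes on $(T,\infty)$ and has total variation $V(K)$. The last integral is bounded in absolute value by

$$\omega(h)=\sup_{t\in D,\ |v|\le h}|f(t-v)-f(t)|.$$

By (2.2) and the two lemmas, on $E_n$,

$$\sup_{t\in D}|\widehat f_n(t)-f(t)|\le\frac{V(K)}{qh}\Big(2\|M_n\|_U+2B\Delta_n+\frac{\Lambda(T)}n\Big)+\omega(h). \tag{3.2}$$

The expression in parentheses is $o_p(h)$ by Lemma 3.1 and (B2). Moreover $\omega(h)\to0$, because $f$ is uniformly continuous on compact sets. Since $\mathsf P(E_n)\to1$, the theorem follows. □

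## §4. Remarks

**Remark 4.1** Inequality (3.2) also gives a rate. Under the hypotheses of [4],

$$\sup_{t\in D}|\widehat f_n(t)-f(t)|=O_p\big(\beta_n/h+\omega(h)\big).$$

If in addition $f$ is Lipschitz and $h=\beta_n^{1/2}$, the right side is $O_p(\beta_n^{1/2})$. We do not claim that this rate is optimal.

**Remark 4.2** Integration by parts alone would shorten the last step of [4], but that route would still need the uniform convergence of the residual empirical distributions [4, Lemma 3.1]. The proof above replaces this convergence by the lower bound (2.1), which is why $G$ needs no smoothness. Under (B1)–(B3) the convergence can in fact fail. If $G$ has an atom at $a<\tau_F$ and $m_n=m-1/n$, then $n^{-1}\sum_iI(\widehat z_i\le a)$ tends in probability to $\mathsf P(z_1<a)$, which is smaller than $\mathsf P(z_1\le a)$.

**Remark 4.3** Fitted residuals may be tied even when $F$ and $G$ are continuous. Identity (3.1) holds for the estimator (1.1) with or without ties, so they need no separate treatment.
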